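# A Short Proof of the Decoupling Bound for Vehicle Sharing Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vehicle sharing system fails when a customer meets an empty station or a vehicle reaches a full one. Čáp, Vajna and Frazzoli studied such systems under independent Poisson demand streams, a fixed rebalancing plan and instantaneous trips. They proved that the probability of no failure so far and a given stock at a given station is at most the corresponding probability in a model of that station alone. We reprove this theorem in full by running both models on the same requests, so that the inequality becomes an inclusion of two events. Their bound on the probability of system failure is then the union bound. The same argument covers deterministic travel times between distinct stations, when no vehicle is in transit initially. With the Cauchy–Schwarz inequality, it also shows that the bound overestimates small failure probabilities by a factor of at most about two.

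## I. Introduction

Shared bikes and cars are useful only if people can count on finding a vehicle where a trip begins and a parking spot where it ends. An operator must therefore decide a) how many vehicles to place at each station and b) how much parking to provide there, so that a day passes without a service failure with high probability. This probability is hard to compute directly, because every trip links two stations and the number of joint states is exponential in the number of stations.

One line of work sizes the fleet through the steady state of a closed queueing network [1], [5]. Another treats stations individually. Raviv and Kolka [10] optimize the inventory of a single station, and Nair and Miller-Hooks [9] apportion a system-wide failure allowance among stations in a chance-constrained program.

Čáp, Vajna and Frazzoli [2] connect the network and the single station over a finite horizon with time-dependent demand. Their main theorem bounds the station occupancy probabilities of the exact, *coupled* model by those of a *decoupled* model. Their proof, the only one we know of, is analytic. It sums the forward equations into marginals, isolates three families of boundary terms, compares two linear systems by variation of constants with a time-ordered exponential, and inducts over the rebalancing times. A further differential inequality gives the bound on system failure.

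The contribution of this paper is a proof that needs none of these steps. For each station we keep a *balance*, which counts requested arrivals and departures whether or not they can be served. The coupled model survives while all balances stay in range. A decoupled station survives while its own balance stays in range. The first condition implies the second, and this is the theorem.

The tools are classical. Driving several processes by the same Poisson clocks is a standard form of coupling [8], familiar from the graphical construction of Harris [6]. An informal discussion in [2] already attributes the gap between the models, for a single request, to failures at other stations. We apply that observation to entire histories. Our additional lower bound uses a case of Finner's inequality [3], which also appears in the study of read-$k$ families [4].

## II. Problem Statement

We use the setting of [2]. The stations form the set $X=\{1,\ldots,k\}$. Station $i$ has capacity $c_i$, and its stock starts at $v_i\in\mathbb M_i:=\{0,\ldots,c_i\}$.

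Requests for trips from $o$ to $d$ form a Poisson process $N_{od}$ with locally integrable intensity $\lambda_{od}(t)$, and these *streams* are independent. A deterministic plan prescribes further relocations from $o$ to $d$ at the times in a set $\rho_{od}\subset(0,\infty)$, finitely many in each bounded interval. We call a request or a planned relocation a *move*. Planned moves that coincide are processed one at a time, in a fixed order common to both models.

As in the theorem of [2], trips are instantaneous unless stated otherwise. A trip with $o=d$ cancels from the occupancy equations of [2] and is omitted from its decoupled model, so we take $o\ne d$ throughout. A move *fails* if its origin is empty or its destination is full.

**Problem 1.** Bound the probability that some move fails during $[0,t]$, using only quantities that can be computed one station at a time.

## III. Coupled Model

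Both models are instances of one kind of process. A *killed walk* on a finite set $S\subset\mathbb Z^n$ starts at a given point of $S$ and has finitely many possible steps. It attempts step $s$ at the points of a Poisson process with intensity $\mu_s(t)$, independently for different $s$. It also attempts steps according to a deterministic schedule. A step that would leave $S$ sends the walk to an absorbing state $F$.

The coupled model $V(t)$ is the killed walk on $\mathbb M:=\mathbb M_1\times\cdots\times\mathbb M_k$, started at $(v_1,\ldots,v_k)$, in which a move from $o$ to $d$ is the step $\mathbf e_d-\mathbf e_o$. Here $\mathbf e_i$ is the $i$-th unit vector. Let $V_i(t)$ be the $i$-th coordinate of $V(t)$, with $V_i(t):=F$ when $V(t)=F$. The probability of system failure is
$$p_F(t):=\mathbb P(V(t)=F)=1-\mathbb P(V(t)\in\mathbb M).$$

In [2], each model is described both as a process and by its forward equations. The following standard fact confirms that the two descriptions agree. It has no other role here.

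**Proposition 2.** *Let $u_x(t)$ be the probability that a killed walk is at $x\in S$ at time $t$, and put $u_x:=0$ for $x\notin S$. Then $(u_x)_{x\in S}$ is the unique solution, with the given initial state, of*
$$
\begin{aligned}
\dot u_x(t)&=\sum_s\mu_s(t)\bigl(u_{x-s}(t)-u_x(t)\bigr)&&\text{between scheduled steps,}\\
u_x(t)&=u_{x-s}(t^-)&&\text{at a scheduled step } s.
\end{aligned}\tag{1}
$$

*Proof.* See the Appendix.

The differential equation is understood in integrated form, and coinciding scheduled steps are applied in turn. For $S=\mathbb M$, the steps $\mathbf e_d-\mathbf e_o$ and the intensities $\lambda_{od}$, system (1) is the system for $p_{\mathbf m}$ in [2, Sec. III].

## IV. Decoupled Method

In the decoupled model, station $i$ is a killed walk $\bar V_i(t)$ on $\mathbb M_i$, started at $v_i$. It attempts the steps $+1$ and $-1$ with respective intensities
$$\lambda_i^a(t):=\sum_{o\ne i}\lambda_{oi}(t),\qquad \lambda_i^d(t):=\sum_{d\ne i}\lambda_{id}(t).$$
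Its scheduled steps are $+1$ for each planned move into $i$ and $-1$ for each planned move out of $i$. For this walk, (1) is the system for $q_i^j(t)=\mathbb P(\bar V_i(t)=j)$ in [2, Sec. IV]. We write $q_i^F(t):=\mathbb P(\bar V_i(t)=F)$.

The walks $\bar V_1,\ldots,\bar V_k$ are taken to be independent in [2]. Only their individual laws enter the statements below, so we are free to construct them from shared randomness.

**Theorem 3** ([2, Theorem 3]). *For every $i\in X$, $j\in\mathbb M_i$ and $t\ge0$,*
$$\mathbb P(V_i(t)=j)\le\mathbb P(\bar V_i(t)=j).$$

*Proof.* See the Appendix.

To picture the argument, take three stations $a,b,c$ and suppose that a trip from $a$ to $b$ is requested while $a$ is empty and $b$ has room. The balance of $a$ drops to $-1$, that of $b$ rises by one, and that of $c$ is unchanged. The coupled model discards this history for all three stations. The decoupled model discards it only for $a$. Every history that the coupled model counts for a station is thus also counted by the decoupled model, with the same stock.

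**Corollary 4** ([2, Corollary 4]). *For every $t\ge0$,*
$$p_F(t)\le\bar p_F(t):=\sum_{i\in X}q_i^F(t).$$

*Proof.* See the Appendix.

Travel times are incorporated into the decoupled model in [2] by shifting the arrivals, but the bounds are proved there only for instantaneous trips. Our comparison does not need the coupled model to be Markov, so it covers this case too.

Suppose that a trip from $o$ to $d\ne o$ takes a deterministic time $\eta_{od}\ge0$, and that no vehicle is in transit at time $0$. Let $V(t)$ record the parked vehicles, or $F$ once a pickup has met an empty station or a return has met a full one. In the decoupled model, delay each planned arrival by its travel time and set
$$\lambda_i^a(t):=\sum_{o\ne i}\lambda_{oi}(t-\eta_{oi}),$$
where intensities vanish at negative times. Coinciding events are again processed in a fixed order, with each pickup preceding its own return.

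**Proposition 5.** *Theorem 3 and Corollary 4 hold for these models with travel times.*

*Proof.* See the Appendix.

Round trips of positive duration are not covered, because they make the arrivals and departures at one station dependent.

## V. Optimizing System Parameters

The design method of [2] replaces the requirement $p_F(T)\le z$, for a horizon $T$ and a tolerance $z\in(0,1)$, by the tractable requirement $\bar p_F(T)\le z$. Corollary 4 shows that this is safe. Since each stream touches only two stations, we can also limit how conservative it is.

**Proposition 6.** *With instantaneous trips, or in the setting of Proposition 5, for every $t\ge 0$,*
$$p_F(t)\ \ge\ 1-\prod_{i\in X}\sqrt{1-q_i^F(t)}\ \ge\ 1-e^{-\bar p_F(t)/2}.$$

*Proof.* See the Appendix.

Every design with $p_F(T)\le z$ therefore has $\bar p_F(T)\le-2\ln(1-z)$, whatever the number of stations. For example, a true failure probability of at most $1\%$ gives a decoupled estimate of at most $2.02\%$.

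The factor two cannot be reduced. Take two stations with instantaneous trips and $c_1=c_2=v_1+v_2$. One station is empty exactly when the other is full, so $q_1^F=q_2^F=p_F$. Hence $\bar p_F=2p_F$, and the first inequality of Proposition 6 is an equality.

## VI. Conclusion

The coupled and decoupled models are the same balance process, stopped by different rules. This gives the theorem of [2] as an inclusion of events and its corollary as a union bound. It also extends both results to deterministic travel times between distinct stations, and leads to a lower bound on the failure probability. The argument relies on requests and relocations that do not react to the stocks, and it makes no claim about feedback rebalancing.

## References

[1] S. Benjaafar, S. Wu, H. Liu, and E. B. Gunnarsson. Dimensioning on-demand vehicle sharing systems. *Management Science*, 68(2):1217–1232, 2022.

[2] M. Čáp, S. Vajna, and E. Frazzoli. Fleet sizing in vehicle sharing systems with service quality guarantees. arXiv:1808.00787, 2018.

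[3] H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability*, 20(4):1893–1901, 1992.

[4] D. Gavinsky, S. Lovett, M. Saks, and S. Srinivasan. A tail bound for read-$k$ families of functions. arXiv:1205.1478, 2012.

[5] D. K. George and C. H. Xia. Fleet-sizing and service availability for a vehicle rental system via closed queueing networks. *European Journal of Operational Research*, 211(1):198–207, 2011.

[6] T. E. Harris. Additive set-valued Markov processes and graphical methods. *Annals of Probability*, 6(3):355–378, 1978.

[7] J. F. C. Kingman. *Poisson Processes*. Oxford University Press, 1993.

[8] T. Lindvall. *Lectures on the Coupling Method*. Wiley, 1992.

[9] R. Nair and E. Miller-Hooks. Fleet management for vehicle sharing operations. *Transportation Science*, 45(4):524–540, 2011.

[10] T. Raviv and O. Kolka. Optimal inventory management of a bike-sharing station. *IIE Transactions*, 45(10):1077–1093, 2013.

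## Appendix

### Proof of Proposition 2

Let $\mu:=\sum_s\mu_s$, and suppose that $(a,t]$ contains no scheduled step. Either this interval contains no Poisson point, or it has a last one. The last point has type $s$ and position $r$ with density $\mu_s(r)e^{-\int_r^t\mu}$, and conditioning on this leaves the law of the history before $r$ unchanged. So for $x\in S$,
$$u_x(t)=u_x(a)\,e^{-\int_a^t\mu}+\sum_s\int_a^t u_{x-s}(r)\,\mu_s(r)\,e^{-\int_r^t\mu}\,dr.$$
Differentiating gives the first line of (1). The second line holds because a scheduled step $s$ ends at $x$ exactly when it starts at $x-s$. A finite linear system with locally integrable coefficients has a unique solution. ∎

### Proof of Theorem 3

Fix $t$. Define the balance of station $i$, counting all moves whether or not they can be served, by
$$W_i(r):=v_i+\#\{\text{moves into } i \text{ in } [0,r]\}-\#\{\text{moves out of } i \text{ in } [0,r]\}.$$
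Let $G_i$ be the event that this balance lies in $\mathbb M_i$ after each of the finitely many moves in $[0,t]$.

Until the first failure, the stocks equal the balances. The first failure is therefore the first move that takes some balance out of its range. Hence
$$\mathbb P(V_i(t)=j)=\mathbb P\bigl(\{W_i(t)=j\}\cap G_1\cap\cdots\cap G_k\bigr).\tag{2}$$

The requests into $i$ form the process $\sum_{o\ne i}N_{oi}$, and the requests out of $i$ form $\sum_{d\ne i}N_{id}$. A sum of independent Poisson processes is Poisson with the summed intensity [7], and no stream occurs in both sums. So these are independent Poisson processes with intensities $\lambda_i^a$ and $\lambda_i^d$. Together with the planned moves at $i$, they are exactly the input that defines $\bar V_i$. Driven by this input, $\bar V_i$ equals $W_i$ until that balance leaves $\mathbb M_i$, and equals $F$ from then on. Hence
$$\mathbb P(\bar V_i(t)=j)=\mathbb P\bigl(\{W_i(t)=j\}\cap G_i\bigr).\tag{3}$$

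The event in (2) is contained in the event in (3). ∎

### Proof of Corollary 4

Summing (2) and (3) over $j\in\mathbb M_i$ and taking complements gives
$$p_F(t)=\mathbb P\Bigl(\bigcup_{i\in X}G_i^c\Bigr),\qquad q_i^F(t)=\mathbb P(G_i^c).\tag{4}$$
The claim is the union bound. ∎

### Proof of Proposition 5

Let a move from $o$ to $d$ at time $r$ lower $W_o$ at time $r$ and raise $W_d$ at time $r+\eta_{od}$. Let $G_i$ be the event that $W_i$ lies in $\mathbb M_i$ after each of its changes in $[0,t]$.

Before the first failure every pickup is served, so every return counted in a balance does take place. The stocks again equal the balances until the first failure, which gives (2).

The stream $N_{oi}$ delayed by $\eta_{oi}$ is Poisson with intensity $\lambda_{oi}(\,\cdot-\eta_{oi})$. The arrivals and departures at $i$ still come from disjoint sets of independent streams, which gives (3). Both conclusions follow as before, and so does (4). ∎

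### Proof of Proposition 6

We repeat the short argument for the required case of Finner's inequality [3]. Start with $f_i:=\mathbf 1_{G_i}$, a function of the streams that begin or end at $i$.

Choose a stream $N_{od}$, and let $\mathbb E'$ denote integration over this stream alone. Only $f_o$ and $f_d$ can depend on it, and the Cauchy–Schwarz inequality gives
$$\mathbb E'[f_of_d]\le\sqrt{\mathbb E'[f_o^2]}\,\sqrt{\mathbb E'[f_d^2]}.$$
Replace $f_o$ and $f_d$ by the two factors on the right. This does not decrease $\mathbb E\prod_i f_i$, and it preserves every $\mathbb E[f_i^2]$. It removes all dependence on $N_{od}$ and creates no new dependence.

After every stream has been treated, each $f_i$ is a constant, necessarily $\sqrt{\mathbb P(G_i)}$. By (4) and the inequality $1-x\le e^{-x}$,
$$1-p_F(t)=\mathbb P\Bigl(\bigcap_{i\in X}G_i\Bigr)\le\prod_{i\in X}\sqrt{1-q_i^F(t)}\le e^{-\bar p_F(t)/2}.\qquad∎$$
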